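# Instance-optimal bandwidth selection for deconvolution distribution estimators defined by stochastic approximation

Claude

*Autonomous unpublished manuscript*

*Abstract*: We consider inference on a distribution function $F$ at a point, when the observations carry Laplace errors or, more generally, two-sided ordinary smooth errors with exponential tails. Nothing is assumed about $F$. For each individual $F$ we determine, up to a constant, the smallest expected length of a confidence interval that is valid for all distributions. It is given by a regularized Christoffel function of $F$. We then select the bandwidth by an up-and-down stochastic approximation rule. The resulting interval attains this length for all $F$ at once, and the resulting recursive estimator attains the corresponding two-point risk. No logarithmic factor is lost, and the constants do not depend on $F$, the point, the sample size, the confidence level or the noise scale. For Laplace errors, the worst-case weighted mean integrated squared error of the estimator has the minimax order $n^{-1/3}$, whereas no deterministic choice of bandwidths and stepsizes does better than $n^{-1/4}$.

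## 1 Introduction

Let the data be
$$Y_i=X_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where all the variables $X_i,\varepsilon_i$ are independent. The $X_i$ have an unknown distribution function $F$. The scale $\sigma>0$ and the density $f_\varepsilon$ of the $\varepsilon_i$ are known. We write $f_Y$ and $F_Y$ for the density and distribution function of $Y_1$, and identify distribution functions with measures. The target is $F(x)$.

For Laplace errors, Slaoui (2016) studied the Robbins–Monro recursion
$$F_n(x)=(1-\gamma_n)F_{n-1}(x)+\gamma_n\,\mathcal K^{\varepsilon}\big((x-Y_n)/h_n\big),\tag{1}$$
in which $\mathcal K^\varepsilon$ is an integrated deconvolution kernel. When $F$ has a density with a bounded derivative, he obtained a weighted mean integrated squared error of order $n^{-4/7}$ and proposed a plug-in bandwidth. His main concern was the behaviour in small samples at a given noise to signal ratio. This suggests a question that asymptotic expansions cannot settle. Given $F$, $x$, $n$ and $\sigma$, how accurately do the data determine $F(x)$, and does one automatic recursion reach that accuracy in every case? We answer both parts, up to constants that depend only on $f_\varepsilon$.

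Rates over smoothness classes are due to Fan (1991), Hall & Lahiri (2008) and Dattner, Goldenshluger & Juditsky (2011). The last paper adapts to the smoothness by the method of Lepski (1990), at the cost of an iterated logarithm. Mynbaev, Martins-Filho & Brown (2026) give upper bounds under local continuity conditions. Comte & Marie (2020) select bandwidths for recursive density estimators from error-free data. Schmidt-Hieber, Munk & Dümbgen (2013) and Ignatiadis & Wager (2022) obtain valid confidence statements in deconvolution. The latter use a pilot sample to choose a linear estimator, as we do. To our knowledge, optimality at every individual $F$ has not been established in deconvolution.

The closest work is that of Cai, Low & Xia (2013), who construct intervals of optimal length at every monotone or convex regression function; see also Dümbgen (2003) and Cai & Low (2015). We take from these papers the benchmarks, and the idea of enclosing the target between two estimators whose biases have known signs. In their problems a one-parameter family of estimators is enough. That is also the case for Laplace errors. For smoother errors the benchmark depends on higher local moments of $F$, and we select the shape of the kernel as well as its bandwidth.

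The proof has three steps.

1. An extremal problem over nonnegative Sobolev functions is reduced to one over squares of polynomials of a fixed degree $d$.
2. Only $d+1$ bandwidths are shown to matter, namely those at which an eigenvalue of a local moment matrix crosses the noise level.
3. These bandwidths are tracked by an up-and-down rule in the style of Dixon & Mood (1948). No union bound over bandwidths is needed, so no logarithm appears.

Section 2 contains the assumptions and main results, Section 3 the applications and Section 4 the conclusion. All proofs are in Section 5.

## 2 Assumptions and main results

**Definition 1.** A random interval $I$ based on $Y_1,\dots,Y_n$ is *honest at level $1-\alpha$* if $\mathbb P_F(F(x)\in I)\ge1-\alpha$ for every distribution function $F$.

We assume that there are $a,b,C_0>0$ and $\beta>1$, with $\beta-\frac12\notin\mathbb N$, for which the following hold. Put $\varpi(z)=\max(e^{2az},e^{-2bz})$.

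**(A1)** $f_\varepsilon$ is positive and continuous, and $f_\varepsilon(y+z)\le C_0\varpi(z)f_\varepsilon(y)$ for all $y,z$.

**(A2)** $\mathbb P(\varepsilon>z)\le C_0f_\varepsilon(z)$ and $\mathbb P(\varepsilon<-z)\le C_0f_\varepsilon(-z)$ for all $z\ge0$.

**(A3)** On the strip $-a\le\operatorname{Re}z\le b$, the transform $\Phi(z)=\mathbb Ee^{z\varepsilon}$ converges absolutely and $C_0^{-1}\le(1+|z|)^\beta|\Phi(z)|\le C_0$.

**Remark 1.** The Laplace density $e^{-|y|}/2$ satisfies (A1)–(A3) with $\beta=2$ and $a=b=1/2$. More generally, let $\varepsilon$ be the difference of independent gamma variables with shapes $p_1,p_2$ and rates $l_1,l_2$, where $\beta=p_1+p_2$ is as above. Its density is of order $(1+y)^{p_1-1}e^{-l_1y}$ for $y\ge0$ and $(1+|y|)^{p_2-1}e^{l_2y}$ for $y\le0$. The assumptions then hold with $a=3l_2/4$ and $b=3l_1/4$. This covers asymmetric Laplace and symmetric gamma errors.

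Replacing $Y_i$ by $(Y_i-x)/\sigma$, **we take $x=0$ and $\sigma=1$** unless stated otherwise. The letters $c,C$ denote positive constants depending only on $f_\varepsilon$, and $\asymp$ means equality up to such constants. Since $F$ is arbitrary, all bounds are uniform in $x$ and $\sigma$.

Let $r$ be the smallest even integer larger than $\beta$, and set
$$s=\beta-\tfrac12,\qquad d=\lfloor s/2\rfloor,\qquad \kappa=s-2d\in(0,2),\qquad K(u)=(1-u^2)_+^r.$$
Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$. We identify $q\in\mathcal P_d$ with its coefficient vector, whose Euclidean norm is $|q|$. For $0<h\le1$ and $\tau>0$ define
$$M(h)=\Big(\int (y/h)^{j+l}K(y/h)\,dF(y)\Big)_{0\le j,l\le d},$$
$$\lambda(h,\tau)=\min_{q\in\mathcal P_d,\ q(0)=1}\big\{q^\top M(h)q+\tau h^{-s}|q|^2\big\},\qquad \lambda(\tau)=\inf_{0<h\le1}\lambda(h,\tau).$$
Thus $\lambda(h,\tau)$ is a regularized Christoffel function of $F$ near the origin. For real $\nu\ge1$, our benchmark is
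$$\rho_\nu(F)=\sqrt{\frac{F(0)(1-F(0))}{\nu}}+\lambda(\tau_\nu),\qquad \tau_\nu=\frac{\sqrt{1+\nu f_Y(0)}}{\nu}.\tag{2}$$

**Theorem 1 (Lower bounds at every $F$).** Let (A1)–(A3) hold, and let $F$ be any distribution function.

1. For each $n\ge1$ there is a distribution function $\widetilde F$ such that every estimator $\widehat\theta$ satisfies
$$\max_{G\in\{F,\widetilde F\}}\mathbb E_G\big(\widehat\theta-G(0)\big)^2\ge c\,\rho_n(F)^2.$$
2. If $0<\alpha\le0.1$ and $n\ge\log(1/\alpha)$, every interval $I$ that is honest at level $1-\alpha$ satisfies
$$\mathbb E_F|I|\ge c\,\rho_{n/\log(1/\alpha)}(F).$$

We now construct a procedure that attains both bounds.

*Deconvolution.* Let $\mathcal S$ be the space of functions $m\in C^{r-1}(\mathbb R)$ that are constant on $(-\infty,-1]$, polynomial of degree at most $2d+2r$ on $[-1,1]$, and zero on $[1,\infty)$. For $m\in\mathcal S$ put
$$D_hm(y)=-\frac1{2\pi i}\int_{\operatorname{Re}z=a}\frac{e^{-zy}A_m(hz)}{z\,\Phi(-z)}\,dz,\qquad A_m(\zeta)=\int e^{\zeta u}m'(u)\,du.\tag{3}$$
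For Laplace errors this is simply $m(y/h)-h^{-2}m''(y/h)$.

*Kernels.* Write $q\in\mathcal P_d$ with $q(0)=1$ as $q(u)=\prod_j(1-c_ju)$, where $c_j\in\mathbb C$, and let
$$W(u)=(1-u^2)^r\prod_j(1-u\operatorname{Re}c_j)^2.$$
Let $P$ be the Hermite interpolation polynomial of degree at most $\deg W$ such that $P(0)=1$, $P-1$ vanishes at the negative zeros of $W$, and $P$ vanishes at the positive zeros of $W$, with their multiplicities. Define $m_q^+=P$ and $m_q^-=P-W$ on $[-1,1]$. Extend both by $1$ on the left and by $0$ on the right. Then $m_q^\pm\in\mathcal S$.

*Bandwidths.* Split the indices into blocks $B_t=\{2^t,\dots,2^{t+1}-1\}$, $t\ge0$, and let
$$\widehat M_t(h)=\Big(2^{-t}\sum_{k\in B_t}D_h(u^{j+l}K)(Y_k)\Big)_{j,l},\qquad \widehat\tau_t=2^{-t}\sqrt{1+\#\{k\in B_t:|Y_k|\le1\}}.$$
Write $e_0(\cdot)\ge\dots\ge e_d(\cdot)$ for the eigenvalues of a symmetric matrix. Put $R=4^{1/\kappa}$, and let $T$ be the constant, depending only on $f_\varepsilon$, that is fixed in Section 5.2. For $i=0,\dots,d$, start from $h_{i,0}=1$ and set
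$$h_{i,t}^+=\min(Rh_{i,t},1),\qquad
h_{i,t+1}=\begin{cases}h_{i,t}^+&\text{if } e_i\big(\widehat M_t(h_{i,t}^+)\big)\le T\,\widehat\tau_t\,(h_{i,t}^+)^{-s},\\ h_{i,t}/R&\text{otherwise.}\end{cases}\tag{4}$$
At the end of block $t$, let $(\widehat h_t,\widehat q_t)$ minimize
$$\widehat J_t(h,q)=q^\top\widehat M_t(h)_+\,q+\widehat\tau_th^{-s}|q|^2$$
over $h\in\{h_{0,t},\dots,h_{d,t}\}$ and $q\in\mathcal P_d$ with $q(0)=1$. Here $(\cdot)_+$ replaces negative eigenvalues by zero, and ties go to the largest $h$. Finally set
$$\psi_t^\pm=D_{\widehat h_t}m^\pm_{\widehat q_t}.$$

Let $Y$ be a new observation, and let $\mathbb E_t$ and $\operatorname{Var}_t$ be conditional on the data in $B_0,\dots,B_t$.

**Proposition 1 (Bias and variance of the selected kernels).** Let (A1)–(A3) hold. For every $F$ and $t\ge0$,
$$\mathbb E_t\psi_t^-(Y)\le F(0)\le\mathbb E_t\psi_t^+(Y).$$
Moreover $\mathbb E\,\Xi_t^2\le C\rho_{2^t}(F)^2$, where
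$$\Xi_t=\mathbb E_t(\psi_t^+-\psi_t^-)(Y)+\sum_\pm\Big(\sqrt{2^{-t}\operatorname{Var}_t\psi_t^\pm(Y)}+2^{-t}\|\psi_t^\pm\|_\infty\Big).$$

The proposed estimator is defined by $\widehat F_1=1/2$ and, for $n\in B_{t+1}$,
$$\widehat F_n=(1-\gamma_n)\widehat F_{n-1}+\gamma_n\,\frac{\psi_t^+(Y_n)+\psi_t^-(Y_n)}2,\qquad \gamma_n=\frac2{n+1}.\tag{5}$$
Both (4) and (5) use only a bounded number of running sums, so no observation has to be stored.

To define the interval, let $\nu=n/\log(1/\alpha)$. If $\nu<4$, put $\widehat I=[0,1]$. Otherwise choose $t$ with $2^{t+1}\le\nu<2^{t+2}$. Let $\overline\psi^\pm$ and $\widehat v^\pm$ be the sample mean and the unbiased sample variance of $\psi_t^\pm(Y_k)$ over the last $n'=\lfloor n/2\rfloor$ observations. Put
$$\widehat I=\big[\overline\psi^--w^-,\ \overline\psi^++w^+\big],\qquad w^\pm=\sqrt{\frac{2\widehat v^\pm\log(4/\alpha)}{n'}}+\frac{14\|\psi_t^\pm\|_\infty\log(4/\alpha)}{3(n'-1)}.\tag{6}$$
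The interval is empty if its endpoints are in the wrong order.

**Theorem 2 (Optimality at every $F$).** Let (A1)–(A3) hold.

1. For every $F$ and $n\ge1$,
$$\mathbb E_F\big(\widehat F_n-F(0)\big)^2\le C\rho_n(F)^2.$$
2. If $0<\alpha\le0.1$ and $n\ge\log(1/\alpha)$, then $\widehat I$ is honest at level $1-\alpha$. For every $F$,
$$\mathbb E_F|\widehat I|\ \asymp\ \rho_{n/\log(1/\alpha)}(F)\ \asymp\ \inf_{I\text{ honest}}\mathbb E_F|I|.$$

The infimum is taken separately for each $F$. Hence an honest interval designed with knowledge of the true $F$ is shorter than $\widehat I$ by at most a constant factor.

**Remark 2.** For $\beta>5/2$ the polynomial $q$ cannot be dropped from (2). Let $F$ be the point mass at $z=n^{-1/(2s)}$. The choice $h=1$, $q(u)=1-u/z$ gives $\rho_n\le Cn^{1/s-1/2}\to0$. With $q\equiv1$, the criterion $K(z/h)+\tau_nh^{-s}$ stays bounded away from zero, uniformly in $h$.

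## 3 Applications

In this section $\rho_n(F,x)$ and $\widehat F_n(x)$ denote the benchmark and the estimator at a general point $x$.

### 3.1 Laplace errors and the noise to signal ratio

**Corollary 1.** For Laplace errors and all $F,x,n,\sigma$,
$$\rho_n(F,x)\asymp\sqrt{\frac{F(x)(1-F(x))}n}+\inf_{0<h\le\sigma}\left\{F([x-h,x+h])+\frac{\sqrt{1+n\sigma f_Y(x)}}n\Big(\frac\sigma h\Big)^{3/2}\right\}.$$
Suppose that $\sigma\le1$ and that $F$ has a bounded density which is positive and continuous at $x$. Then $\rho_n(F,x)$ has order $n^{-1/2}+(\sigma^4/n)^{1/5}$, with constants depending on $F$ and $x$.

At such a point, honest intervals of length $O(n^{-1/2})$ therefore exist exactly when the error variance is $O(n^{-3/4})$.

For fixed $\sigma$ and smooth $F$, the estimator (1) has error of order $n^{-2/7}$, which is smaller than $n^{-1/5}$. Theorem 2 does not claim to improve on (1) there. Theorem 1 shows that this extra accuracy cannot be certified from the data without assuming the smoothness in advance.

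### 3.2 Adaptation without a logarithmic factor

**Corollary 2.** Let (A1)–(A3) hold and $\sigma=1$. Suppose that, for some $L,\xi>0$, we have $F([x-h,x+h])\le Lh^\xi$ for all $h\le1$. Then
$$\Big(\mathbb E\big(\widehat F_n(x)-F(x)\big)^2\Big)^{1/2}\le C\Big(n^{-1/2}+L^{s/(\xi+s)}\,n^{-\xi/(2\xi+2\beta-1)}\Big).$$

A density in a Sobolev ball of index $\alpha_0\in(0,1/2)$ satisfies this condition with $\xi=\alpha_0+1/2$. The rate is then $n^{-(2\alpha_0+1)/(4\alpha_0+4\beta)}$, which Dattner, Goldenshluger & Juditsky (2011) obtain when $\alpha_0$ is known. On this range of indices, Corollary 2 removes the iterated logarithm from their adaptive bound.

### 3.3 The weighted mean integrated squared error

The criterion of Slaoui (2016) is
$$MISE^*[\widehat G]=\mathbb E\int\big(\widehat G(x)-F(x)\big)^2f_Y(x)\,dx.$$

**Corollary 3.** For Laplace errors, uniformly in $n$ and $\sigma$,
$$\sup_FMISE^*[\widehat F_n]\ \asymp\ \inf_{\widehat G}\sup_FMISE^*[\widehat G]\ \asymp\ n^{-1/3}.$$
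On the other hand, let $\widehat G(x)=\sum_{k=1}^n\varphi_k(x-Y_k)$, where the $\varphi_k$ are bounded, measurable and deterministic. Then $MISE^*[\widehat G]\ge cn^{-1/4}$ when $F$ is a point mass.

The last statement covers (1) and its nonrecursive counterpart, for all deterministic stepsizes and bandwidths.

## 4 Conclusion

Under (A1)–(A3), formula (2) gives the accuracy with which contaminated data determine $F(x)$, for every distribution, sample size and noise scale. A recursive bandwidth rule attains it within a constant.

We have not optimized the constants, in particular $T$, and we make no claim about numerical performance. Half-integer orders $\beta$, one-sided errors and supersmooth errors are not covered.

## 5 Technical proofs

Write $g=f_Y(0)$ and $\rho_\nu=\rho_\nu(F)$. Integrating (A1) and (A2) against $F$ gives
$$f_Y(y)\le C_0\varpi(y)g,\qquad \frac1{f_Y(y)}\le\frac{C_0\varpi(-y)}g,\qquad |F_Y(0)-F(0)|\le C_0g.\tag{7}$$
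In particular $\mathbb P(|Y|\le1)\asymp g$. Since $f_\varepsilon$ is bounded, and bounded below on $[-1,1]$, we also have $g\le C$ and $F([-1,1])\le Cg$.

The function $\lambda(\tau)$ is nondecreasing and $\lambda(\tau)/\tau$ is nonincreasing. Also $\tau_\nu$ decreases and $\nu\tau_\nu$ increases with $\nu$. Hence
$$\rho_\nu\text{ is nonincreasing},\qquad \nu\rho_\nu\text{ is nondecreasing},\qquad 1/\nu\le\tau_\nu\le\lambda(\tau_\nu)\le Cg+\tau_\nu.\tag{8}$$

We prove Theorem 1 in Section 5.1, Proposition 1 in Section 5.2, Theorem 2 in Section 5.3 and the corollaries in Section 5.4.

### 5.1 Proof of Theorem 1

The first lemma uses the extreme ray argument familiar from Chebyshev systems (Karlin & Studden, 1966).

**Lemma 1.** Let $w\ge0$ be of class $C^j$ on a compact interval, with $0<\max|w^{(j)}|\le2\min|w^{(j)}|$. Then there is $p\in\mathcal P_j$ with $0\le p\le w\le2p$ on that interval.

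*Proof.* For $j=0$ take $p=\min w$. Let $j\ge1$. The nonnegative functions in $\mathcal P_{j-1}\oplus\mathbb Rw$ form a closed pointed cone of finite dimension. So $w$ is a finite sum of functions that generate extreme rays, and it suffices to find $p$ for each such function $v$. If $v\in\mathcal P_{j-1}$, take $p=v$.

Otherwise $v$ has at least $j$ zeros, counted with multiplicities up to $j$. Indeed, if it had fewer, the monic polynomial $\pi$ with the same zeros would lie in $\mathcal P_{j-1}$. Taylor's formula would give $v\pm\eta\pi\ge0$ for small $\eta>0$, and extremality would make $v$ a multiple of $\pi$.

The remainder formula of Hermite interpolation at $j$ zeros $z_1,\dots,z_j$ now gives
$$v(y)=\frac{v^{(j)}(y')}{j!}\prod_{l=1}^j(y-z_l)$$
for some $y'$ depending on $y$. Here $v^{(j)}$ is a nonzero multiple of $w^{(j)}$. Replacing $y'$ by a minimizer of $|w^{(j)}|$ defines the required $p$. ∎

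Let $\|\cdot\|_{H^\beta}$ be the norm of the Sobolev space $H^\beta(\mathbb R)$. Let $F_0$ be the restriction of the measure $F$ to $[-1,1]$, and put
$$\Lambda(\tau)=\inf\Big\{\int w\,dF_0+\tau\|w\|_{H^\beta}:\ w\in H^\beta,\ w\ge0\text{ on }[-1,1],\ w(0)=1\Big\}.$$

**Lemma 2.** For all $F$ and $\tau>0$, we have $\lambda(\tau)\le C\Lambda(\tau)$.

*Proof.* Take $w$ as in the definition of $\Lambda$, and write $s=\ell+\theta$ with $\ell$ an integer and $0<\theta<1$. By the Sobolev embedding, with $B=C\|w\|_{H^\beta}$,
$$|w^{(i)}|\le B\quad(0\le i\le\ell),\qquad |w^{(\ell)}(y)-w^{(\ell)}(0)|\le B|y|^\theta.$$
As in Fefferman & Phong (1978), we read off a length scale from the Taylor coefficients:
$$\varrho=\max_{0\le i\le\ell}\big(|w^{(i)}(0)|/B\big)^{1/(s-i)}\in(0,1].$$
Let the maximum be attained at $i=j$. Put $h=\eta\varrho$, where $(\ell+1)\eta^\theta=1/3$. For $|y|\le h$, Taylor's formula gives
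$$|w^{(j)}(y)-w^{(j)}(0)|\le\sum_{i=j+1}^\ell B\varrho^{s-i}h^{i-j}+Bh^{s-j}\le\tfrac13B\varrho^{s-j}=\tfrac13|w^{(j)}(0)|.$$
In the same way, $w(y)\le(\ell+2)B\varrho^s\le CBh^s$.

Lemma 1 now provides a polynomial $p$ of degree at most $\ell\le2d+1$ such that $0\le p(u)\le w(hu)$ on $[-1,1]$ and $p(0)\ge1/2$. By the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1), a polynomial of degree at most $2d+1$ that is nonnegative on $[-1,1]$ can be written as
$$p=(1+u)q_1^2+(1-u)q_2^2,\qquad q_1,q_2\in\mathcal P_d.$$
Choose $i$ with $q_i(0)^2\ge1/4$, and let $q=q_i/q_i(0)$. Since $K(u)\le2(1\pm u)$ on $[-1,1]$, we get $q(u)^2K(u)\le8w(hu)$ there. Thus $q^\top M(h)q\le8\int w\,dF_0$. By equivalence of norms on $\mathcal P_d$,
$$|q|^2\le C\sup(q^2K)\le CBh^s.$$
Therefore $\lambda(h,\tau)\le C\big(\int w\,dF_0+\tau\|w\|_{H^\beta}\big)$. ∎

For a distribution $\widetilde F$, write $\widetilde f_Y=f_\varepsilon*\widetilde F$ and
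$$\chi(\widetilde F)=\int\frac{f_Y^2}{\widetilde f_Y}-1=\int\frac{(f_Y-\widetilde f_Y)^2}{\widetilde f_Y}.$$
The next proof uses the duality between moduli of continuity and linear estimators, which goes back to Donoho & Liu (1991).

**Lemma 3.** For every $F$ and $\nu\ge1$ there is $\widetilde F$ with $\chi(\widetilde F)\le1/(5\nu)$ and $|\widetilde F(0)-F(0)|\ge c\rho_\nu$.

*Proof.* Let $\omega$ be the supremum of $|\widetilde F(0)-F(0)|$ under the constraint on $\chi$. It is enough to bound each term of (2) by $C\omega$.

The two mixtures $(1-\frac1{6\nu})F+\frac1{6\nu}\delta_{\pm1}$ satisfy the constraint, and their values at $0$ differ by $1/(6\nu)$. Hence
$$\omega\ge1/(12\nu).\tag{9}$$

We next describe a general perturbation. Suppose that a finite signed measure $\Delta$ satisfies
$$F+\Delta\ge0,\qquad \int(f_\varepsilon*\Delta)^2/f_Y\le C/\nu.\tag{10}$$
By the Cauchy–Schwarz inequality, $|\Delta(\mathbb R)|\le C$. For a small constant $\eta>0$,
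$$\widetilde F=\big(1-\eta-\eta\Delta(\mathbb R)\big)F+\eta(F+\Delta)\tag{11}$$
is a probability measure, and its first coefficient is at least $1/2$. Therefore, again for small $\eta$,
$$\chi(\widetilde F)\le2\eta^2\int\frac{(f_\varepsilon*\Delta-\Delta(\mathbb R)f_Y)^2}{f_Y}\le\frac{2\eta^2C}\nu<\frac1{5\nu}.$$

*First term.* Let $v=F(0)(1-F(0))$. If $v\le1/\nu$, use (9). Otherwise take
$$d\Delta=(\nu v)^{-1/2}\big(\mathbf 1_{(-\infty,0]}-F(0)\big)\,dF.$$
Then (10) holds by the Cauchy–Schwarz inequality, and $\Delta(\mathbb R)=0$. So (11) gives $\omega\ge\eta\sqrt{v/\nu}$.

*Second term.* If $g\le1/\nu$, use (8) and (9). Otherwise $\tau=\tau_\nu$ satisfies $\tau^2\le2g/\nu$. Write $\Lambda=\Lambda(\tau)$, and consider the following convex subset of $H^{-\beta}$:
$$\mathcal C=\{\Lambda\delta_0+\mu-F_0:\ \mu\text{ a finite nonnegative measure on }[-1,1]\}.$$
We claim that some $\Delta\in\mathcal C$ has $\|\Delta\|_{H^{-\beta}}<2\tau$. If not, the Hahn–Banach theorem gives $w$ with $\|w\|_{H^\beta}=1$ and $\int w\,d\Delta\ge2\tau$ for all $\Delta\in\mathcal C$. Then $w\ge0$ on $[-1,1]$ and $\Lambda w(0)\ge\int w\,dF_0+2\tau$. So $w(0)>0$, and $w/w(0)$ contradicts the definition of $\Lambda$.

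This $\Delta$ is supported in $[-1,1]$, and multiplication by a smooth compactly supported function is bounded on $H^{-\beta}$. For $z\in\{-a,b\}$, Plancherel's identity and (A3) thus give
$$\int(f_\varepsilon*\Delta)^2(y)\,e^{2zy}\,dy\le C\|e^{z\,\cdot}\Delta\|_{H^{-\beta}}^2\le C\tau^2.$$
By (7), $\int(f_\varepsilon*\Delta)^2/f_Y\le C\tau^2/g\le C/\nu$, so (10) holds.

The second summand in (11) has an atom of mass at least $\eta\Lambda$ at $0$. Move mass $\eta\Lambda$ from this atom to a point $y>0$. The new distribution still dominates $F/2$, so by dominated convergence it satisfies $\chi<1/(5\nu)$ when $y$ is small. We now have two admissible distributions whose values at $0$ differ by $\eta\Lambda$. Hence $\omega\ge\eta\Lambda/2\ge c\lambda(\tau_\nu)$ by Lemma 2. ∎

*Proof of Theorem 1.* Take $\widetilde F$ from Lemma 3. By the Cauchy–Schwarz inequality, every event $A$ satisfies
$$\mathbb P_F(A)^2\le\mathbb P_{\widetilde F}(A)\big(1+\chi(\widetilde F)\big)^n\le\mathbb P_{\widetilde F}(A)\,e^{n/(5\nu)}.\tag{12}$$

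For Part 1, let $\nu=n$, $\delta=|\widetilde F(0)-F(0)|$ and $A=\{|\widehat\theta-\widetilde F(0)|\ge\delta/2\}$. Either $\mathbb P_{\widetilde F}(A)\ge1/2$, or (12) gives $\mathbb P_F(A)\le4/5$. In both cases
$$\mathbb E_F\big(\widehat\theta-F(0)\big)^2+\mathbb E_{\widetilde F}\big(\widehat\theta-\widetilde F(0)\big)^2\ge\delta^2/20.\tag{13}$$

For Part 2, let $\nu=n/\log(1/\alpha)$ and $A=\{\widetilde F(0)\notin I\}$. Then (12) gives $\mathbb P_F(A)\le\alpha^{2/5}<0.4$. So $I$ contains both $F(0)$ and $\widetilde F(0)$ with $\mathbb P_F$-probability at least $1/2$. ∎

### 5.2 Proof of Proposition 1

**Lemma 4.** For $m\in\mathcal S$ and $0<h\le1$, the function $\psi=D_hm$ satisfies
$$\mathbb E\psi(Y)=\int m(y/h)\,dF(y),\qquad \|\psi\|_\infty\le C\|m\|_\infty h^{-\beta},$$
$$\operatorname{Var}\psi(Y)\le2m(-1)^2F(0)(1-F(0))+Cg\|m\|_\infty^2h^{-2s}.$$

*Proof.* Integrating by parts $r$ times gives $|A_m(\zeta)|\le C\|m\|_\infty(1+|\zeta|)^{-r}$ for $-b\le\operatorname{Re}\zeta\le a$. For $\operatorname{Re}z=a$ we have
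$$\int e^{zy}m(y/h)\,dy=-A_m(hz)/z.$$
Fubini's theorem and Fourier inversion in (3) yield $\mathbb E\psi(y+\varepsilon)=m(y/h)$. This proves the first assertion.

Moving the line of integration in (3) to $\operatorname{Re}z=-b$ produces the residue $-A_m(0)=m(-1)$. Hence $e^{ay}\psi(y)$ and $e^{-by}(\psi(y)-m(-1))$ are both Fourier transforms of functions of $t$ bounded by
$$C\|m\|_\infty(1+|t|)^{\beta-1}(1+h|t|)^{-r}.$$
This bound has $L^1$ norm at most $C\|m\|_\infty h^{-\beta}$ and $L^2$ norm at most $C\|m\|_\infty h^{-s}$. Use the first representation for $y>0$ and the second for $y\le0$. We obtain the bound on $\|\psi\|_\infty$, and also
$$\int\big(\psi-m(-1)\mathbf 1_{(-\infty,0]}\big)^2\varpi\le C\|m\|_\infty^2h^{-2s}.$$
The variance bound follows from the first and third inequalities in (7). ∎

The next lemma is the classical construction behind the Chebyshev–Markov–Stieltjes inequalities (Szegő, 1975), with multiple nodes.

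**Lemma 5.** If $q\in\mathcal P_d$ and $q(0)=1$, then
$$m_q^-\le\mathbf 1_{(-\infty,0]}\le m_q^+,\qquad m_q^+-m_q^-\le q^2K,\qquad \|m_q^\pm\|_\infty\le C|q|^2.$$

*Proof.* The zeros of $W$ are real and have even multiplicities. Suppose that there are $l$ distinct ones. At these points $P'$ has $\deg W-l$ prescribed zeros, each of odd multiplicity. Rolle's theorem gives $l-1$ more: one between any two consecutive positive zeros of $W$, and one between any two consecutive members of the set formed by $0$ and the negative zeros.

Since $P$ is nonconstant and $\deg P'\le\deg W-1$, these are all the zeros of $P'$, and $P'$ changes sign at each of them. Between $0$ and the first positive zero of $W$, the polynomial $P$ decreases from $1$ to $0$. So the zeros of $W$ are exactly the local minima of $P$, and $P\ge\mathbf 1_{(-\infty,0]}$.

The polynomial $1-(P-W)(-u)$ solves the same interpolation problem for $W(-u)$. This gives $P-W\le\mathbf 1_{(-\infty,0)}$. Finally, $W\le q^2K$ on $[-1,1]$, because $|1-u\operatorname{Re}c_j|\le|1-uc_j|$ for real $u$. The remaining assertions follow, since $|q|\ge1$. ∎

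We now show that $d+1$ bandwidths suffice. For $Q(y)=\sum_jQ_jy^j\in\mathcal P_d$, define the quadratic forms
$$\mathcal B_h(Q)=\int Q(y)^2K(y/h)\,dF(y),\qquad \mathcal V_h(Q)=\tau\sum_{j=0}^dQ_j^2h^{2j-s},\qquad \mathcal J_h=\mathcal B_h+\mathcal V_h.$$
The substitution $Q(y)=q(y/h)$ shows that $\lambda(h,\tau)=\min_{Q(0)=1}\mathcal J_h(Q)$. It also shows that the eigenvalues of $\mathcal B_h$ relative to $\mathcal V_h$ are
$$\mu_i(h,\tau)=h^se_i(M(h))/\tau.$$
For $h\le h'$ we have $\mathcal B_h\le\mathcal B_{h'}$ and $(h/h')^s\mathcal V_h\le\mathcal V_{h'}\le(h/h')^\kappa\mathcal V_h$. With the Courant–Fischer theorem, this gives
$$\mu_i(h,\tau)\le(h/h')^\kappa\mu_i(h',\tau),\qquad \lambda(h,\tau)\le(h'/h)^s\lambda(h',\tau).\tag{14}$$
Each $\mu_i$ is continuous and nondecreasing in $h$, and tends to $0$ as $h\to0$. Define the *critical bandwidths*
$$h_i^*(\tau)=\max\{h\in(0,1]:\mu_i(h,\tau)\le1\}.$$
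They are nondecreasing in $i$ and in $\tau$, and $\mu_i(h_i^*,\tau)=1$ whenever $h_i^*<1$.

**Lemma 6.** For all $F$ and $\tau>0$, we have $\min_i\lambda(h_i^*(\tau),\tau)\le C\lambda(\tau)$.

*Proof.* Fix $h\le1$ and $Q$ with $Q(0)=1$, and let $J=\mathcal J_h(Q)$. We bound the minimum by $CJ$.

If $h\le h_0^*$, then $\mathcal J_{h_0^*}(Q)\le2\mathcal V_{h_0^*}(Q)\le2J$. If $h>h_d^*$, then $\mathcal J_{h_d^*}(Q)\le2\mathcal B_{h_d^*}(Q)\le2J$. Otherwise $h'<h\le h''$, where $h'=h_{i-1}^*$ and $h''=h_i^*$ for some $1\le i\le d$. If $h\le Rh'$, then $\mathcal J_{h'}(Q)\le R^sJ$. So assume that $h>Rh'$.

Since $\mu_{i-1}(h',\tau)=1$, there is a subspace $E'$ of dimension $i$ on which $\mathcal V_{h'}\le\mathcal B_{h'}$. Since $\mu_i(h'',\tau)\le1$, there is a subspace $E''$ of dimension $d+1-i$ on which $\mathcal B_{h''}\le\mathcal V_{h''}$. As $R^\kappa=4$, it follows that
$$\mathcal V_h\le\tfrac14\mathcal B_h\ \text{ on }E',\qquad \mathcal B_h\le\mathcal V_h\ \text{ on }E''.$$
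Thus $E'\cap E''=\{0\}$, and we can write $Q=Q'+Q''$ with $Q'\in E'$ and $Q''\in E''$. Put $x'=\mathcal B_h(Q')^{1/2}$ and $x''=\mathcal V_h(Q'')^{1/2}$. The triangle inequalities for the two seminorms give
$$x'\le\sqrt J+x'',\qquad x''\le\sqrt J+x'/2.$$
So $x',x''\le4\sqrt J$, and consequently
$$\mathcal J_{h'}(Q')\le2\mathcal B_h(Q')\le32J,\qquad \mathcal J_{h''}(Q'')\le2\mathcal V_h(Q'')\le32J.$$
One of $|Q'(0)|$ and $|Q''(0)|$ is at least $1/2$. Normalizing that polynomial shows that $\lambda(h',\tau)$ or $\lambda(h'',\tau)$ is at most $128J$. ∎

*Proof of Proposition 1.* The first assertion follows from Lemmas 4 and 5. For the second, let $p=2(5+s+s/\kappa)$ and write
$$N_t=1+2^tg,\qquad \bar\tau_t=\tau_{2^t}=2^{-t}\sqrt{N_t},\qquad h_{i,t}^*=h_i^*(\bar\tau_t).$$
Note that $\bar\tau_{t+1}\le\bar\tau_t\le2\bar\tau_{t+1}$. Since $e_0(M(h))\le Cg$, we have $\mu_0(h,\bar\tau_t)\le Ch^s\sqrt{N_t}$. As $2s>1$, this implies
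$$h_{i,t}^*\ge c/N_t.\tag{15}$$

*Step 1: estimation errors.* Using the operator norm, put
$$Z_t(h)=\frac{h^s\|\widehat M_t(h)-M(h)\|}{\bar\tau_t},\qquad \Theta_t=\max\Big(\frac{\widehat\tau_t}{\bar\tau_t},\frac{\bar\tau_t}{\widehat\tau_t}\Big).$$
For deterministic $h$, Lemma 4 with $m(-1)=0$ and Bernstein's inequality give
$$\mathbb EZ_t(h)^2\le C,\qquad \mathbb EZ_t(h)^p\le C\big(1+(N_th)^{-p/2}\big).\tag{16}$$
The bandwidths $h_{i,t}$ and $h_{i,t}^+$ depend only on earlier blocks, so (16) holds conditionally for them.

The count $S$ in $\widehat\tau_t$ is binomial, with $1+\mathbb ES\asymp N_t$. It satisfies $\mathbb E(1+S)^p\le CN_t^p$ and $\mathbb P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$. Hence $\mathbb E\Theta_t^p\le C$.

*Step 2: the bandwidths are not too small.* Let $V_{i,t}=\max(1,h_{i,t}^*/h_{i,t})$. Then $V_{i,0}=1$, and always $V_{i,t+1}\le RV_{i,t}$.

Suppose that $V_{i,t}\ge R$. Then $h_{i,t}^+=Rh_{i,t}\le h_{i,t}^*$, so $\mu_i(h_{i,t}^+,\bar\tau_t)\le1$. By Weyl's inequality, the second case of (4) can occur only if
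$$\Theta_t\big(1+Z_t(h_{i,t}^+)\big)>T.$$
By Step 1 and the Markov and Cauchy–Schwarz inequalities, this event has conditional probability at most $C_1/T$, where $C_1$ does not depend on $T$. In the first case of (4), $V_{i,t+1}\le V_{i,t}/R$.

**We fix $T=4C_1R^p$.** Since $R>2$,
$$\mathbb EV_{i,t+1}^p\le\big(R^{-p}+\tfrac14\big)\mathbb EV_{i,t}^p+R^{2p}\le\tfrac34\mathbb EV_{i,t}^p+R^{2p}.$$
Thus $\mathbb EV_{i,t}^p\le C$ for all $t$. By (15), $(N_th_{i,t})^{-1}\le CV_{i,t}$. So (16) shows that $Z_t(h_{i,t})$ and $Z_t(h_{i,t}^+)$ are bounded in $L^p$ as well.

*Step 3: the bandwidths are not too large.* Let $U_{i,t}=\mu_i(h_{i,t},\bar\tau_t)$, so that $U_{i,0}\le C$. In the first case of (4), Weyl's inequality gives $\mu_i(h_{i,t+1},\bar\tau_t)\le T\Theta_t+Z_t(h_{i,t}^+)$. In the second case, (14) gives $\mu_i(h_{i,t+1},\bar\tau_t)\le U_{i,t}/4$. Therefore
$$U_{i,t+1}\le\tfrac12U_{i,t}+2T\Theta_t+2Z_t(h_{i,t}^+),$$
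and $U_{i,t}$ is bounded in $L^p$ by Minkowski's inequality. We have shown that
$$\Gamma=\max_i\max\{\Theta_t,\ Z_t(h_{i,t}),\ U_{i,t},\ V_{i,t}\}\ge1$$
satisfies $\mathbb E\Gamma^p\le C$, uniformly in $t$ and $F$.

*Step 4: one of the bandwidths is good.* Write $\tau=\bar\tau_t$. Since $U_{i,t}\le\Gamma$ and $V_{i,t}\le\Gamma$, the first inequality in (14) gives
$$h_{i,t}\le h_i^*(\Gamma\tau)\le\Gamma^{1/\kappa}h_i^*(\tau)\le\Gamma^{1+1/\kappa}h_{i,t}.$$
Now apply the second inequality in (14), and Lemma 6 with $\Gamma\tau$ in place of $\tau$:
$$\min_i\lambda(h_{i,t},\tau)\le\Gamma^{s+s/\kappa}\min_i\lambda\big(h_i^*(\Gamma\tau),\Gamma\tau\big)\le C\,\Gamma^{1+s+s/\kappa}\lambda(\tau).\tag{17}$$

*Step 5: the selected pair is good.* Put $J(h,q)=q^\top M(h)q+\tau h^{-s}|q|^2$. Since $M(h)$ is positive semidefinite,
$$\|\widehat M_t(h)_+-M(h)\|\le2\|\widehat M_t(h)-M(h)\|.$$
At each candidate bandwidth we therefore have $\widehat J_t\le3\Gamma J$ and $J\le3\Gamma^2\widehat J_t$. Together with (17), this yields
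$$J^*:=J(\widehat h_t,\widehat q_t)\le C\,\Gamma^{4+s+s/\kappa}\lambda(\tau).$$
Finally, use Lemmas 4 and 5, the inequality $2^{-t}g\le\tau^2$, and (15). They give
$$\mathbb E_t(\psi_t^+-\psi_t^-)(Y)\le J^*,$$
$$2^{-t}\operatorname{Var}_t\psi_t^\pm(Y)\le2^{1-t}F(0)(1-F(0))+C(J^*)^2,$$
$$2^{-t}\|\psi_t^\pm\|_\infty\le C(N_t\widehat h_t)^{-1/2}J^*\le C\,\Gamma J^*.$$
Hence $\Xi_t\le C\,\Gamma^{p/2}\rho_{2^t}$, and $\mathbb E\,\Xi_t^2\le C\rho_{2^t}^2$. ∎

### 5.3 Proof of Theorem 2

*Part 1.* Let $\zeta_1=1/2$, and let $\zeta_k=(\psi_t^++\psi_t^-)(Y_k)/2$ for $k\in B_{t+1}$. Solving (5) gives
$$\widehat F_n=\sum_{k=1}^n\frac{2k}{n(n+1)}\,\zeta_k.$$
Write $\zeta_k-F(0)=b_k+\xi_k$, where $b_k=\mathbb E(\zeta_k\mid Y_1,\dots,Y_{k-1})-F(0)$. The $\xi_k$ are martingale differences.

For $k\in B_{t+1}$ with $k\le n$, we have $k/4\le2^t\le k$, so $\rho_{2^t}\le4n\rho_n/k$ by (8). Proposition 1 gives
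$$(\mathbb Eb_k^2)^{1/2}\le Cn\rho_n/k,\qquad \mathbb E\xi_k^2\le Cn^2\rho_n^2/k.$$
These bounds also hold for $k=1$, because $n\rho_n\ge1$. By Minkowski's inequality and the orthogonality of the $\xi_k$,
$$\Big(\mathbb E\big(\widehat F_n-F(0)\big)^2\Big)^{1/2}\le C\sum_{k=1}^n\frac{\rho_n}n+C\Big(\sum_{k=1}^n\frac{k\rho_n^2}{n^2}\Big)^{1/2}\le C\rho_n.$$

*Part 2.* If $\nu<4$, the interval is honest and $|\widehat I|=1\le4\rho_\nu$. Let $\nu\ge4$. Since $\log(1/\alpha)>2$, we have $2^{t+1}\le\nu<n/2$. So the last $n'$ observations are independent of $\psi_t^\pm$.

We use Theorem 4 of Maurer & Pontil (2009). It states that, for $n'\ge2$ independent copies of a variable $Z\in[0,1]$, with sample mean $\overline Z$ and unbiased sample variance $\widehat v$,
$$\mathbb EZ\le\overline Z+\sqrt{\frac{2\widehat v\log(2/\delta)}{n'}}+\frac{7\log(2/\delta)}{3(n'-1)}$$
with probability at least $1-\delta$. Apply it conditionally, after rescaling, to $\psi_t^+(Y)$ and to $-\psi_t^-(Y)$, with $\delta=\alpha/2$. By the first assertion of Proposition 1, $\widehat I$ is honest.

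We have $\log(4/\alpha)/(n'-1)\le C2^{-t}$ and $\mathbb E_t\widehat v^\pm=\operatorname{Var}_t\psi_t^\pm(Y)$. Therefore
$$\mathbb E_t|\widehat I|\le\mathbb E_t(\psi_t^+-\psi_t^-)(Y)+\sum_\pm\Big(\sqrt{\operatorname{Var}_t\psi_t^\pm(Y)/n'}+\mathbb E_tw^\pm\Big)\le C\,\Xi_t.$$
Proposition 1 and (8) give $\mathbb E|\widehat I|\le C\rho_{2^t}\le4C\rho_\nu$. Theorem 1 supplies the matching lower bound. ∎

### 5.4 Proofs of the corollaries

*Corollary 1.* Here $d=0$ and $s=3/2$, and the standardized observations have density $\sigma f_Y(x)$ at the origin. The formula follows from $c\,\mathbf 1_{[-1/2,1/2]}\le K\le\mathbf 1_{[-1,1]}$.

Under the additional assumptions, $0<F(x)<1$, $f_Y(x)$ has order $1$, and $F([x-h,x+h])$ has order $h$. If $\sigma\ge1/n$, the infimum has the order of $\inf_{h\le\sigma}(h+\sigma^2n^{-1/2}h^{-3/2})$, which is that of $(\sigma^4/n)^{1/5}$. If $\sigma<1/n$, both the infimum and $(\sigma^4/n)^{1/5}$ are $O(1/n)$. ∎

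*Corollary 2.* In (2), take $q\equiv1$ and $h=\min\{1,(\tau_n/L)^{1/(\xi+s)}\}$. Then use $\tau_n\le Cn^{-1/2}$ and Theorem 2. ∎

*Corollary 3.* The criterion is scale invariant, so let $\sigma=1$. Then $f_Y\le1/2$, and $\tau_n\le\tau:=2n^{-1/2}$ at every point. Let $\lambda_x$ be the second term of $\rho_n(F,x)$.

For $u\ge\tau$, put $h_u=(\tau/u)^{2/3}$. If $\lambda_x>2u$, then $F([x-h_u,x+h_u])>u$. The set of such $x$ has Lebesgue measure at most $2h_u/u$, and it is empty when $u\ge1$. Hence
$$\int\lambda_x^2f_Y(x)\,dx\le4\tau^2+8\int_0^1(\tau/u)^{2/3}\,du\le Cn^{-1/3}.$$
Theorem 2 now gives $MISE^*[\widehat F_n]\le Cn^{-1/3}$.

For the minimax lower bound, take $F=\delta_0$ and $\widetilde F=(\delta_{-h}+\delta_h)/2$. The ratio $\widetilde f_Y/f_Y$ equals $\cosh h$ outside $[-h,h]$ and is $1+O(h)$ inside. Thus $\chi(\widetilde F)\le Ch^3\le1/(5n)$ for $h=cn^{-1/3}$. On $(-h,h)$ the two distribution functions differ by $1/2$, and both densities are bounded below. Inequality (13) applies at each point of this interval. Integrating it shows that the sum of the two risks is at least $ch$.

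For the last assertion we may assume $F=\delta_0$, by translation. Let $\mathcal R=MISE^*[\widehat G]$, $\Psi=\sum_k\varphi_k$ and $m=\mathbb E\widehat G=f_\varepsilon*\Psi$. Then $m-m''=\Psi$ in the sense of distributions. For $|x|\le1$,
$$\operatorname{Var}\widehat G(x)=\sum_k\operatorname{Var}\varphi_k(x-\varepsilon)\ge\frac{\operatorname{Var}\Psi(x-\varepsilon)}n\ge\frac cn\inf_{z\in\mathbb R}\int_{-1}^1(\Psi-z)^2.$$
Fix a smooth odd function $\phi$, supported in $[-1,1]$ and nonnegative on $[0,1]$, with $\phi'(0)=1$. Put $\phi_h=\phi(\cdot/h)$ for $h\le1$. Since $\int\phi_h=0$, the Cauchy–Schwarz inequality gives
$$\frac1h\le\int_0^\infty(\phi_h-\phi_h'')=\int\big(\mathbf 1_{[0,\infty)}-m\big)(\phi_h-\phi_h'')+\int\Psi\phi_h\le C\sqrt{\mathcal R}\,\big(h^{-3/2}+\sqrt{nh}\big).$$
Taking $h=n^{-1/4}$ yields $\mathcal R\ge cn^{-1/4}$. ∎
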